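\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}

\title{A Mean Field Competition among Unequal Agents:\\ A Dichotomy for the Optimal Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Poissonian mean field competition of Nutz and Zhang, a principal divides a budget among the ranks so that a given fraction of the agents finishes as early as possible. Their solution requires identical agents. We solve the problem when each agent has his own constant coefficient of quadratic effort cost, drawn from an arbitrary law with compact support in $(0,\infty)$, and the principal selects the equilibrium. The optimal decreasing reward is unique and is determined by an explicit, strictly convex program for the spectrum of a Krein string. Only two shapes occur: up to the target rank, where it jumps to zero, the reward is either constant or analytic and strictly decreasing. An inequality between three moments decides between them. Equal prizes can be optimal only if costs differ by a factor of at least $17+12\sqrt2$, and this constant is sharp.
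\end{abstract}

\section{Introduction}\label{se:intro}

In this paper, we determine how a principal should reward the ranks in a large race between agents of unequal ability. The race is that of Nutz and Zhang~\cite{NZ}. Each of a continuum of agents controls the intensity $\lambda$ with which he reaches a goal. He pays $c\lambda^2$ per unit of time until he succeeds, and then receives $R(r)$, where $r$ is the fraction of the population that was faster. The principal chooses a decreasing\footnote{Monotonicity is weak unless we call it strict.} function $R\ge0$ with $\int_0^1R(r)\,dr\le B$ and wants a fraction $\alpha$ of the agents to finish as early as possible. When all agents have the same constant $c$, \cite[Theorem~3.1]{NZ} gives the optimum in closed form. It is strictly decreasing and concave up to rank $\alpha$, where it jumps to zero. Nutz and Zhang leave open how much of this shape survives a change of the model.

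Their argument starts from a formula for the equilibrium effort which is linear in $R$. That formula is lost when $c$ varies across agents. Able agents tend to leave first, so the speed of the race depends on the composition of the remaining field, which in turn depends on the entire reward scheme.

Our main result, Theorem~\ref{th:main}, solves the principal's problem for any distribution of $c$ with compact support in $(0,\infty)$. All agents are ranked together and face the same scheme. There is exactly one optimal scheme $R^*$, and the minimal time is $C^2/B$, where $C$ is obtained from an explicit convex program. To describe the shape of $R^*$, let $E$ denote the population average, and put
\[
  b=\frac{x_0}{4c+x_0},\qquad\mbox{where $x_0>0$ solves}\quad E[(1-b)^2]=1-\alpha .
\]
Then it is optimal to pay the same prize to the first $\alpha$ ranks if and only if
\[
  2E[b]\,E[b^3]\ \ge\ E[b^2]\,\big(E[b]+E[b^2]\big).
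\]
In every other case, $R^*$ is analytic and strictly decreasing up to a jump to zero at $\alpha$. Thus a staircase with several positive levels is never optimal, and neither is a scheme that is flat on one part of $[0,\alpha)$ and sloped on another. The jump found in~\cite{NZ} is present in every population. The strict decrease is guaranteed as long as the largest and smallest costs differ by a factor less than $17+12\sqrt2\approx33.97$, and it can fail from that factor on (Corollary~\ref{co:threshold}).

The proof begins with the observation that the square root of an agent's survival probability solves the equation of a vibrating string. The mass distribution of the string is the decline of the reward over time, and the agent's ability is the spectral parameter. One string therefore describes the behavior of all types. The principal's problem turns out to be convex in the reciprocal eigenvalues of this string, which yields uniqueness and the criterion above. A conservation law for the first-order conditions then excludes the mixed shapes.

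Three limitations should be noted. First, we do not prove that a given rank-based scheme has a unique equilibrium; the principal optimizes over schemes and their equilibria. She can, however, enforce the optimal outcome by announcing the same rewards as a function of time (Remark~\ref{rk:implement}). Second, we make no claim about the concavity of $R^*$. Third, \cite{NZ} allows $c$ to depend on the current rank, subject to a monotonicity condition. We remove that condition for identical agents (Proposition~\ref{pr:iron}), but we do not combine rank dependence with heterogeneity.

\subsection{Literature}

The closest work is~\cite{NZ}, from which we take the model and the principal's objective. Yu, Zhang and Zhou~\cite{YZZ} extend the Poissonian game to identical teams and study the choice of team size. Bayraktar, Cvitani\'c and Zhang~\cite{BCZ} rank the hitting times of controlled Brownian motions. They solve design problems, including the minimization of a quantile, for homogeneous players. For heterogeneous players they prove existence of equilibria, and uniqueness under a monotonicity condition. Bayraktar and Zhang~\cite{BZ} treat design problems for the ranking of terminal positions. Alasseur, Bayraktar, Dumitrescu and Jacquet~\cite{ABDJ} extend that model to several sub-populations which are ranked separately, solving a special case analytically and the general one numerically. Equal prizes up to the target rank are optimal in the risk-taking contest of~\cite{NZ2}, where agents are identical and choose stopping times. For static contests with private costs, the allocation of prizes goes back to Moldovanu and Sela~\cite{MS}. We are not aware of an earlier solution of the problem of~\cite{NZ} with heterogeneous agents.

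We use the inverse spectral theory of strings due to Stieltjes and Krein; see \cite{EK,GK,KK}. The Cauchy--Schwarz step~\eqref{eq:chain} is modeled on Krein's determination of the lightest string with given length and frequencies~\cite{Krein}. Our conservation law is an analogue of Joachimsthal's integral for geodesics on a quadric; see Moser~\cite{Moser} for the relation of that flow to Sturm--Liouville equations. Proposition~\ref{pr:iron} is a routine application of ironing as in Myerson~\cite{Myerson}.

Section~\ref{se:game} describes the game and reduces reward schemes to strings. Section~\ref{se:principal} states the solution of the principal's problem. The proofs are in Appendix~\ref{se:proofs}, and Appendix~\ref{se:strings} contains the spectral facts that they use.

\section{Mean Field Game}\label{se:game}

An agent with cost coefficient $c$ has \emph{type} $\theta=1/(4c)$. Types are distributed according to a probability measure $\pi$ on an interval $[\theta_-,\theta_+]\subset(0,\infty)$. The symbol $E$ always denotes integration in $\theta$ with respect to $\pi$.

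A \emph{control} is a locally integrable function $\lambda:\R_+\to\R_+$. It produces an arrival time $\tau$ with survival function $\exp(-\int_0^t\lambda\,ds)$. Agents have independent clocks, in the sense of the exact law of large numbers used in~\cite{NZ}. Hence, if type $\theta$ uses the control $\lambda_\theta$, the fraction that has arrived by time $t$ is the continuous function
\begin{equation}\label{eq:rho}
  \rho(t)=1-E\Big[\exp\Big(-\int_0^t\lambda_\theta(s)\,ds\Big)\Big].
\end{equation}
As $\rho$ is deterministic, our controls include the feedback controls of~\cite{NZ}.

A \emph{reward scheme} is a decreasing, right-continuous function $R:[0,1]\to\R_+$. Arrival at time $t$ earns $R(\rho(t))$, and an agent who never arrives earns $R(1)$. An \emph{equilibrium} for $R$ is a measurable family $(\lambda_\theta)$ such that, with $\rho$ given by~\eqref{eq:rho} and for $\pi$-a.e.\ $\theta$, the control $\lambda_\theta$ maximizes the expected reward less the expected cost $\int_0^\tau\lambda^2/(4\theta)\,dt$. We identify controls, and equilibria, that agree almost everywhere.

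Subtracting $R(1)$ from $R$ does not change the equilibria. If $R(1)=0$, let $m$ be the finite measure on $(0,\infty]$ with $m((t,\infty])=R(\rho(t))$. By Fubini's theorem, the payoff of a control $\lambda$ for type $\theta$ is
\begin{equation}\label{eq:payoff}
  \int(1-u^2)\,dm-\frac1\theta\int_0^\infty (u')^2\,dt,\qquad u(t)=\exp\Big(-\frac12\int_0^t\lambda\,ds\Big).
\end{equation}

Let $\cM_T$ be the set of finite measures on $(0,T]$. We call its elements \emph{strings}; they correspond to rewards that expire by time $T$. For a function of time, $u'$ denotes the right derivative. An equation such as $du'=\theta u\,dm$ means that $u$ is locally Lipschitz and $u'(t)-u'(s)=\theta\int_{(s,t]}u\,dm$ for $s<t$.

\begin{lemma}\label{le:response}
Let $m\in\cM_T$ and $\theta>0$. The problem
\begin{equation}\label{eq:string}
  du'=\theta u\,dm,\qquad u(0)=1,\qquad u'(T)=0
\end{equation}
has a unique solution $u_\theta$ on $\R_+$. It is positive and decreasing, and $\lambda_\theta=-2u_\theta'/u_\theta$ is the unique control maximizing~\eqref{eq:payoff}.
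\end{lemma}

The fraction of agents that never arrive and the total payment are then
\[
  S(m)=E[u_\theta(T)^2],\qquad P(m)=E\int(1-u_\theta^2)\,dm .
\]
The next result shows that the principal may restrict attention to strings. Part~(ii) needs an argument, because prizes beyond the target rank slow down different types by different amounts.

\begin{proposition}\label{pr:reduction}
Let $\alpha\in(0,1)$ and $T\in(0,\infty)$.

(i) Let $m\in\cM_T$ satisfy $S(m)=1-\alpha$, and put $\rho=1-E[u_\theta^2]$. There is a unique reward scheme $R_m$ with $R_m(\rho(t))=m((t,\infty))$ for all $t\ge0$. It vanishes on $[\alpha,1]$ and satisfies $\int_0^1R_m\,dr=P(m)$. The controls of Lemma~\ref{le:response} form an equilibrium for $R_m$.

(ii) Let $R$ be a reward scheme, and consider an equilibrium for $R$ with $\rho(T)=\alpha$. Either $R$ and this equilibrium are of the form described in (i), or there is $\hat m\in\cM_T$ with $S(\hat m)=1-\alpha$ and $P(\hat m)<\int_0^1R\,dr$.
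\end{proposition}

\section{Mean Field Principal--Agent Problem}\label{se:principal}

Fix a target $\alpha\in(0,1)$ and a budget $B>0$. The completion time of an equilibrium is $\inf\{t:\rho(t)\ge\alpha\}$. Let $T^*_\alpha$ be the infimum of this time over all reward schemes with $\int_0^1R\,dr\le B$ and all their equilibria.

The solution is expressed through a problem for sequences. Let $\cA$ be the convex set of nonzero, summable sequences $a_1\ge a_2\ge\dots\ge0$ whose positive terms are distinct. For $x\ge0$, and for $a\in\cA$ and $n$ with $a_n>0$, put
\[
  g(x)=E\big[1-(1+\theta x)^{-2}\big],\qquad \ell_n(a)=\prod_{k\ne n}\frac{a_n}{a_n-a_k}.
\]
With sums running over the positive terms of $a$, define
\[
  \Phi(a)=\sum_n|\ell_n(a)|\sqrt{a_ng(a_n)}\in(0,\infty],\qquad S(a)=E\prod_n(1+\theta a_n)^{-2},
\]
and consider
\begin{equation}\label{eq:program}
  C=\inf\{\Phi(a):\ a\in\cA,\ S(a)\le1-\alpha\}.
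\end{equation}
After cubing the objective, this is a strictly convex program for every $\pi$.

\begin{proposition}\label{pr:convex}
The functions $S$ and $\Phi^3$ are convex on $\cA$, and $\Phi^3$ is strictly convex where it is finite.
\end{proposition}

Finally, let $x_0>0$ be the unique solution of $g(x_0)=\alpha$, and set
\[
  b=\frac{\theta x_0}{1+\theta x_0},\qquad b_k=E[b^k].
\]

\begin{theorem}\label{th:main}
Let $\pi$ have compact support in $(0,\infty)$, and let $\alpha\in(0,1)$, $B>0$.

(i) Exactly one pair of a reward scheme $R^*$ and an equilibrium attains $T^*_\alpha$ within the budget. The program~\eqref{eq:program} has a unique minimizer $a^*$, and
\[
  T^*_\alpha=\frac{C^2}{B},\qquad R^*=R_{m^*},
\]
where $m^*\in\cM_{T^*_\alpha}$ is the unique string with
\begin{equation}\label{eq:weylOpt}
  \int u_\theta\,dm^*=\frac BC\sum_n\frac{|\ell_n(a^*)|\sqrt{a_n^*/g(a_n^*)}}{1+\theta a_n^*},\qquad\theta>0 .
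\end{equation}

(ii) If
\begin{equation}\label{eq:criterion}
  2b_1b_3\ge b_2(b_1+b_2),
\end{equation}
then $R^*=\frac B\alpha\1_{[0,\alpha)}$ and $T^*_\alpha=\alpha x_0/B$.

(iii) If~\eqref{eq:criterion} fails, then $R^*$ agrees on $[0,\alpha)$ with a function that is real-analytic and positive on $[0,\alpha]$ and has a negative derivative there. More precisely, write $T=T^*_\alpha$. There are constants $\kappa,J>0$ such that the solutions of
\begin{equation}\label{eq:adjoint}
  d\chi_\theta'=\theta(\chi_\theta+2u_\theta)\,dm^*,\qquad\chi_\theta(0)=1,\qquad\chi_\theta'(T)=2\kappa\theta u_\theta(T)
\end{equation}
satisfy $E[u_\theta\chi_\theta]=1$ and $W:=E[\theta u_\theta(u_\theta+\chi_\theta)]>0$ on $[0,T]$, and
\begin{equation}\label{eq:density}
  m^*(dt)=\frac{J}{W(t)^2}\,dt+\frac{\kappa E[\theta u_\theta(T)^2]}{W(T)}\,\delta_T(dt).
\end{equation}
\end{theorem}

\begin{remark}\label{rk:homog}
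If all agents have the same type, \eqref{eq:criterion} reads $b\ge1$ and therefore fails. Then $\chi=1/u$, and~\eqref{eq:adjoint} shows that the density of $m^*$ is $\lambda^2/(4\theta(1+u^2))$. By~\eqref{eq:density}, $\lambda^2(1+u^2)$ is constant. As $u^2=1-\rho$, the effort is proportional to $(2-\rho)^{-1/2}$, which is the solution of \cite[Theorem~3.1]{NZ} for constant cost.
\end{remark}

\begin{remark}\label{rk:implement}
Suppose the principal promises $m^*((t,\infty))$ for arrival at time $t$, regardless of rank. By Lemma~\ref{le:response}, each agent then has a unique optimal control, whatever the others do. The total payment is $B$ and the target is reached at $T_\alpha^*$. In this form, the optimum requires no equilibrium selection.
\end{remark}

\subsection{When Equal Prizes Are Optimal}

Condition~\eqref{eq:criterion} requires both a dispersed population and an intermediate target.

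\begin{corollary}\label{co:threshold}
Let $\Lambda_0=17+12\sqrt2$.

(i) If $\theta_+/\theta_-<\Lambda_0$, then $R^*$ is strictly decreasing on $[0,\alpha)$ for every $\alpha$.

(ii) For each $\pi$, the same holds when $\alpha$ is close enough to $0$ or to $1$.

(iii) For every $\Lambda\ge\Lambda_0$, there are a population of two types with cost ratio $\Lambda$ and a target $\alpha$ such that $R^*=\frac B\alpha\1_{[0,\alpha)}$.
\end{corollary}

For instance, equal prizes are optimal if one seventh of the agents have $c=1$, the others have $c=36$, and $\alpha=18/49$.

\subsection{Rank-Dependent Cost}

In this subsection only, we adopt the setting of \cite[Section~3]{NZ}: agents are identical and their coefficient is a Lipschitz function $c:[0,1]\to(0,\infty)$ of the current rank. The theorem in~\cite{NZ} assumes that $\gamma(r)=c(r)(1-r)/(2-r)$ is decreasing. For general $c$, put $\omega(dr)=(2-r)(1-r)^{-3/2}dr$. Let $\tilde\gamma(r)$ be the slope at $\omega([0,r])$ of the least concave majorant of the curve $\big(\omega([0,r]),\int_0^r\gamma\,d\omega\big)$, $0\le r\le\alpha$.

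\begin{proposition}\label{pr:iron}
For every such $c$, the optimal scheme is a.e.\ unique. It and the minimal time are given by the formulas of \cite[Theorem~3.1]{NZ} with $c$ replaced by $\tilde c(r)=\tilde\gamma(r)(2-r)/(1-r)$.
\end{proposition}

\appendix
\section{Proofs}\label{se:proofs}

We omit the subscript $\theta$ when no confusion can arise.

\subsection{Proofs for Section~\ref{se:game}}

\begin{proof}[Proof of Lemma~\ref{le:response}]
The Volterra equation $U(t)=1+\theta\int_{(t,T]}(s-t)U(s)\,m(ds)$ has a unique solution, which is positive and decreasing. Every solution of $du'=\theta u\,dm$ with $u'(T)=0$ is a multiple of $U$, so $u=U/U(0)$. Let $u+h$ correspond to another control of finite cost. Then $h(0)=0$, and integration by parts gives $\int u'h'\,dt+\theta\int uh\,dm=0$. Replacing $u$ by $u+h$ therefore lowers~\eqref{eq:payoff} by $\int h^2\,dm+\theta^{-1}\int(h')^2\,dt$.
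\end{proof}

We record some identities for $m\in\cM_T$. Integrating~\eqref{eq:string} gives
\begin{equation}\label{eq:integral}
  u'(t)=-\theta\int_{(t,T]}u\,dm,\qquad 1-u(t)=\theta\int(t\wedge s)u(s)\,m(ds).
\end{equation}
Let $\psi$ solve $d\psi'=\theta\psi\,dm$ with $\psi(0)=0$ and $\psi'(0)=1$. It is convex, so $t\le\psi(t)\le t\psi'(t)$. The Wronskian $u\psi'-u'\psi$ equals $1$, whence
\begin{equation}\label{eq:wronski}
  u\psi'\le1,\qquad |u'|\psi\le 1,\qquad u(t)\psi(t)\le t,\qquad u(T)\psi'(T)=1 .
\end{equation}
The Green function $G(t,s)=\psi(t\wedge s)u(t\vee s)$ is thus $1$-Lipschitz in each variable. For a finite signed measure $\nu$ on $(0,T]$, the function $y=\int G(\cdot,s)\,\nu(ds)$ is the unique solution of $dy'=\theta y\,dm-d\nu$ with $y(0)=y'(T)=0$. In particular, if $\tilde u$ corresponds to $\tilde m\in\cM_T$, then
\begin{equation}\label{eq:resolvent}
  \tilde u(t)-u(t)=-\theta\int G(t,s)\tilde u(s)\,(\tilde m-m)(ds).
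\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:reduction}]
(i) By~\eqref{eq:integral}, $\rho$ increases strictly from $0$ to $\alpha$ on $[0,\max\supp m]$ and is constant afterwards. Hence $R_m$ is well defined on $[0,\alpha]$, and $R_m(\alpha)=0$ forces it to vanish on $[\alpha,1]$. We have $\int R_m\,dr=\int R_m(\rho)\,d\rho=\int\rho\,dm=P(m)$, and Lemma~\ref{le:response} gives the equilibrium property.

(ii) Subtracting a positive $R(1)$ strictly lowers $\int R\,dr$, so we may assume $R(1)=0$. Let $m$ be as in~\eqref{eq:payoff}. If $m((T,\infty])=0$, the first alternative holds by Lemma~\ref{le:response}. Suppose that $m((T,\infty])>0$, and consider the continuation value
\[
  v(\theta)=\sup_\phi\Big\{\int_{(T,\infty]}(1-\phi^2)\,dm-\frac1\theta\int_T^\infty(\phi')^2\,dt\Big\}.
\]
Here $\phi$ is positive, decreasing and locally absolutely continuous, with $\phi(T)=1$. Clearly $v$ is increasing. Replacing $\phi$ by $1-z(1-\phi)$ with $z\in(0,1)$ multiplies the first integral by at least $z$ and the second by $z^2$. This shows that $v>0$ and that $v(\theta)/\theta$ is decreasing. In particular, $v$ is continuous.

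Let $M=m([T,\infty])\ge v$ and put $m^z=m|_{(0,T)}+(M-z)\delta_T$ for $z\in[0,M]$. If an agent continues optimally after $T$, his payoff~\eqref{eq:payoff} equals
\[
  \int_{(0,T)}(1-u^2)\,dm+M(1-u(T)^2)+v(\theta)u(T)^2-\frac1\theta\int_0^T(u')^2\,dt .
\]
So for a.e.\ $\theta$, his equilibrium function $u$ agrees on $[0,T]$ with the solution of~\eqref{eq:string} for $m^{v(\theta)}$. All the strings $m^z$ have the same $\psi$ on $[0,T]$. By~\eqref{eq:wronski}, the solution for $m^z$ has terminal value $1/(\psi'(T-)+\theta(M-z)\psi(T))$, which is continuous and increasing in $z$. Hence there is $\theta_0\in[\theta_-,\theta_+]$ such that $k=v(\theta_0)$ and $\hat m=m^k$ satisfy $S(\hat m)=1-\alpha$.

Let $\hat u$ correspond to $\hat m$, and write $x=u(T)$, $\hat x=\hat u(T)$ and $v=v(\theta)$. Then $E[x^2]=E[\hat x^2]=1-\alpha$. The total equilibrium payment is at most $\int R\,dr$, and type $\theta$ expects at least $vx^2$ from arrivals after $T$. Therefore
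\[
  \int_0^1R\,dr-P(\hat m)\ge E\big[k(1-x^2)+vx^2-L\big],\qquad L:=\int_{(0,T)}(u^2-\hat u^2)\,dm .
\]
It suffices to prove, type by type, that
\begin{equation}\label{eq:typewise}
  L<\big[k(1-x^2)+vx^2\big]+\frac{x^2-\hat x^2}{2T\theta_0},
\end{equation}
because the last term has mean zero. By~\eqref{eq:resolvent},
\begin{equation}\label{eq:diff}
  u-\hat u=(v-k)\,\theta x\hat x\,\psi\quad\mbox{on }[0,T].
\end{equation}

Let $\theta\le\theta_0$, so that $k\theta/\theta_0\le v\le k$. Then $L\le0$, and the bracket in~\eqref{eq:typewise} is at least $v$. Since $(x+\hat x)\psi(T)\le2T$ by~\eqref{eq:wronski}, the last term is at least $-(k-v)\theta/\theta_0\ge-(k-v)v/k>-v$. This gives~\eqref{eq:typewise}.

Let $\theta>\theta_0$, so that $k\le v\le k\theta/\theta_0$ and $\hat x\le x$. The bracket is at least $k>(v-k)\theta_0/\theta$. As $\psi(T)\ge T$, the last term is at least $(v-k)x\hat x^2\theta/\theta_0$. The right-hand side of~\eqref{eq:typewise} thus exceeds $2(v-k)\hat x\sqrt x$. On the other hand, \eqref{eq:wronski} gives
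\[
  \theta\int_{(0,T)}\psi(u+\hat u)\,dm\le2\int_{(0,T)}\frac{d\psi'}{\psi'}\le2\log\psi'(T-)\le2\log\frac1x .
\]
By~\eqref{eq:diff}, $L\le2(v-k)\hat xx\log(1/x)\le2(v-k)\hat x\sqrt x$, and~\eqref{eq:typewise} follows.
\end{proof}

\subsection{Proofs for Section~\ref{se:principal}}

We begin with the program~\eqref{eq:program}. Write $f(x)=\sqrt{xg(x)}$ and $F_n=f(a_n)|\ell_n(a)|$, so that $\Phi=\sum_nF_n$. Let $a^N=(a_1,\dots,a_N,0,\dots)$. The factors of $\ell_n$ with $k>n$ are at least $1$. Hence $F_n(a^N)$ increases with $N\ge n$, and
\begin{equation}\label{eq:truncation}
  \Phi(a^N)\uparrow\Phi(a).
\end{equation}
We call $a$ \emph{finite} if it has finitely many positive terms.

\begin{proof}[Proof of Proposition~\ref{pr:convex}]
The function $S$ is a mixture of log-convex functions and hence convex. We turn to $\Phi$.

\emph{Step 1.} We claim that $\delta(x):=\big(x^2(\log f)'(x)\big)'\ge7/16$. With $z=1/x$ we have $\delta(x)=z^2\frac{d^2}{dz^2}\log f(1/z)$. The claim therefore says that
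\[
  z^{7/8}f(1/z)^2=E\Big[\frac{\theta(2z+\theta)}{z^{1/8}(z+\theta)^2}\Big]
\]
is log-convex in $z$. Mixtures preserve log-convexity, so we may fix $\theta$. With $\eta=z/(z+\theta)$, the operator $z^2\frac{d^2}{dz^2}\log$ maps the integrand to
\[
  \frac18-\frac{4\eta^2}{(1+\eta)^2}+2\eta^2\ge\frac18-\eta+2\eta^2=2\Big(\eta-\frac14\Big)^2\ge0 .
\]

\emph{Step 2.} Let $a_1>\dots>a_N>0$ move with constant velocity $h\in\R^N$, the other terms being zero. Denote derivatives along this line by dots, and set $\xi_n=h_n/a_n$. For $k\neq n$, the first derivative of $\log(a_n/|a_n-a_k|)$ is
\[
  d_{nk}:=\xi_n-\frac{h_n-h_k}{a_n-a_k}=\frac{a_k(\xi_k-\xi_n)}{a_n-a_k},
\]
and the second is $(\xi_n-d_{nk})^2-\xi_n^2=d_{nk}^2-2\xi_nd_{nk}$. Hence
\[
  X_n:=\frac{\dot F_n}{F_n}=a_n(\log f)'(a_n)\,\xi_n+\sum_{k\ne n}d_{nk},\qquad
  \dot X_n=\delta(a_n)\xi_n^2-2\xi_nX_n+\sum_{k\ne n}d_{nk}^2 .
\]
For $n\ge2$ we have $|d_{n1}|\ge|\xi_n-\xi_1|$. Thus, for all $n$,
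\[
  \frac{\ddot F_n}{F_n}=X_n^2+\dot X_n\ge(X_n-\xi_n)^2+(\xi_n-\xi_1)^2-\frac9{16}\xi_n^2 .
\]
Let $\langle\cdot\rangle$ be the average over $n$ with weights $F_n/\Phi$. We have $\langle(X-\xi)^2\rangle\ge(\langle X\rangle-\langle\xi\rangle)^2$ and $\langle(\xi-\xi_1)^2\rangle\ge\langle\xi^2\rangle-\langle\xi\rangle^2$. Since $\dot\Phi/\Phi=\langle X\rangle$, it follows that
\[
  \frac{\ddot\Phi}{\Phi}+2\Big(\frac{\dot\Phi}{\Phi}\Big)^2\ge3\langle X\rangle^2-2\langle X\rangle\langle\xi\rangle+\frac7{16}\langle\xi^2\rangle\ge\Big(\frac7{16}-\frac13\Big)\langle\xi^2\rangle .
\]
Multiplying by $3\Phi^3$, we see that the second derivative of $\Phi^3$ is at least $\frac5{16}F_j^3\xi_j^2$ for every $j\le N$.

\emph{Step 3.} Let $a(s)=a+sh$, $0\le s\le1$, be a segment in $\cA$, and fix $j$ with $h_j\ne0$. For $N\ge j$ put $\varphi_N(s)=\Phi(a(s)^N)^3$. This function is continuous on $[0,1]$: if $a_n(s)\to0$ at an endpoint, then $f(a_n(s))\to0$ while $\ell_n(a(s)^N)$ stays bounded. The set of positive terms is constant for $s\in(0,1)$, so Step~2 applies there. As $F_j$ increases with $N$, the function $\varphi_N''$ is bounded below on $(0,1)$ by a positive continuous function independent of $N$. For each $s\in(0,1)$, the gap $(1-s)\varphi_N(0)+s\varphi_N(1)-\varphi_N(s)$ is therefore bounded below by a positive number independent of $N$. We conclude by~\eqref{eq:truncation}.
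\end{proof}

\begin{lemma}\label{le:finite}
(i) The value $C$ is unchanged if~\eqref{eq:program} is restricted to finite sequences.

(ii) No finite sequence other than $a^\circ=(x_0,0,\dots)$ is a minimizer of~\eqref{eq:program}.

(iii) The sequence $a^\circ$ is a minimizer if and only if~\eqref{eq:criterion} holds.
\end{lemma}

\begin{proof}
(i) Let $a$ be feasible and $z>1$. Then $S(za^N)\to S(za)<1-\alpha$, so $za^N$ is feasible for large $N$. Since $g$ is concave with $g(0)=0$, we have $\Phi(za^N)\le z\Phi(a^N)\le z\Phi(a)$.

(ii) A sequence $(x,0,\dots)$ is feasible if and only if $x\ge x_0$, and $f$ is strictly increasing. Suppose now that a feasible $a$ has exactly $N\ge2$ positive terms. Replace the terms $(a_N,0)$ by $(a_N-\eps,\eps)$ with small $\eps>0$. For all real $z$,
\[
  (1+z(a_N-\eps))(1+z\eps)\ge1+za_N .
\]
Taking $z=\theta$ shows that the new sequence is feasible. Taking $z=-1/a_n$ shows that $F_n$ does not increase for $n<N$. The new term $F_{N+1}$ is $O(\eps^{N+1})$, whereas
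\[
  \frac{d}{d\eps}\Big|_{\eps=0}\log F_N=-\frac{f'(a_N)}{f(a_N)}-\sum_{k<N}\Big(\frac1{a_N}+\frac1{a_k-a_N}\Big)+\frac1{a_N}<0 .
\]
So $\Phi$ decreases strictly for small $\eps$.

(iii) Let $a\in\cA$ be finite, $h=a-a^\circ$ and $h_*=\sum_{n\ge2}h_n\ge0$. Along $a^\circ+sh$ we have $F_n=O(s^2)$ for $n\ge2$. Put $A_k=E[b(1-b)^{k-1}]$ and $e=x_0f'(x_0)/f(x_0)=\frac12+A_3/\alpha$. The derivatives at $s=0$ satisfy
\[
  \frac{x_0}{f(x_0)}\,\dot\Phi=eh_1+h_*,\qquad-\frac{x_0}2\,\dot S=A_3h_1+A_2h_* .
\]
Suppose that $eA_2\le A_3$. If $a$ is feasible, then $\dot S\le0$ by the convexity of $S$, and hence $\dot\Phi\ge0$. The convexity of $\Phi^3$ gives $\Phi(a)\ge\Phi(a^\circ)$, so $a^\circ$ is a minimizer by~(i). If $eA_2>A_3$, a small step in a direction $(h_1,1,0,\dots)$ with $-A_2/A_3<h_1<-1/e$ lowers both $S$ and $\Phi$, so $a^\circ$ is not a minimizer. Finally, substituting $A_2=b_1-b_2$, $A_3=b_1-2b_2+b_3$ and $\alpha=2b_1-b_2$ yields
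\[
  2\alpha(A_3-eA_2)=2b_1b_3-b_2(b_1+b_2).\qedhere
\]
\end{proof}

Next, we study the cheapest way of reaching the target by time one:
\begin{equation}\label{eq:unit}
  \mbox{minimize } P(m)\quad\mbox{over }m\in\cM_1\mbox{ with }S(m)\le1-\alpha .
\end{equation}
For $m\in\cM_1$, let $|m|$ be its total mass and put
\[
  y=\int G(\cdot,s)u(s)\,m(ds),\qquad p=E[1-u^2+2\theta yu],\qquad\sigma=E[2\theta u(1)^2\psi u].
\]
If $m\ne0$, then $p$ and $\sigma$ are positive on $(0,1]$. We write $\bar\phi'(t)=\frac12(\phi'(t-)+\phi'(t))$ for the mean of the one-sided derivatives of a function $\phi$.

Let $\|\nu\|_*$ be the supremum of $\int\phi\,d\nu$ over all $1$-Lipschitz $\phi:[0,1]\to[-1,1]$. For strings of bounded mass, the functions $u_\theta$ are uniformly Lipschitz by~\eqref{eq:integral}. Thus~\eqref{eq:resolvent} gives
\begin{equation}\label{eq:stability}
  \sup_{\theta\le\theta_+}\|\tilde u_\theta-u_\theta\|_\infty=O(\|\tilde m-m\|_*).
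\end{equation}
This remains true if we allow an atom at $0$ and ignore it in~\eqref{eq:string}, because $G(t,0)=0$. Such an atom affects neither $P$ nor $S$. In particular, $P$ and $S$ are weakly continuous on the finite measures on $[0,1]$.

\begin{lemma}\label{le:foc}
Let $\eps\ge0$, and let $m$ minimize $P(m)+\eps|m|$ under the constraints of~\eqref{eq:unit}. Then $S(m)=1-\alpha$, and there is $\kappa>0$ such that $\Psi=p-\kappa\sigma$ satisfies $\Psi+\eps\ge0$ on $[0,1]$, with equality on $\supp m$. If $\eps=0$, then $\bar\Psi'(t)=0$ at every atom $t\in(0,1)$ of $m$.
\end{lemma}

\begin{proof}
Let $m_h=m+\nu_h$ be strings with $\|\nu_h\|_*=O(h)$ as $h\downarrow0$, and let $u_h$ be the solutions of~\eqref{eq:string} for $m_h$. By~\eqref{eq:stability}, $u_h^2-u^2=2u(u_h-u)+O(h^2)$. Inserting~\eqref{eq:resolvent}, we obtain
\begin{equation}\label{eq:expansion}
\begin{aligned}
  P(m_h)-P(m)&=\int E[1-u_h^2+2\theta yu_h]\,d\nu_h+O(h^2),\\
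  S(m_h)-S(m)&=-\int E[2\theta u(1)^2\psi u_h]\,d\nu_h+O(h^2).
\end{aligned}
\end{equation}
The choice $m_h=(1-h)m$ lowers the objective, so $S(m)=1-\alpha$. Define $\kappa=\int(p+\eps)\,dm/\int\sigma\,dm$. For $m_h=(1+\beta h)m+h\delta_t$ with $\beta\in\R$, the derivatives of the objective and of $S$ at $h=0$ are
\[
  \beta\kappa\int\sigma\,dm+p(t)+\eps\qquad\mbox{and}\qquad-\beta\int\sigma\,dm-\sigma(t).
\]
If the second is negative, the first must be nonnegative. Letting $\beta\downarrow-\sigma(t)/\int\sigma\,dm$ gives $\Psi(t)+\eps\ge0$. Equality holds on $\supp m$ because $\int(\Psi+\eps)\,dm=0$.

Let $\eps=0$, let $t\in(0,1)$ be an atom of mass $\mu$, and take
\[
  m_h=(1+\beta h)(m+\mu\delta_{t\pm h}-\mu\delta_t).
\]
On the open interval between $t$ and $t\pm h$ we have, uniformly as $h\downarrow0$,
\[
  \psi'\to\bar\psi'\pm\tfrac\mu2\theta\psi,\qquad y'\to\bar y'\pm\tfrac\mu2(\theta y-u),\qquad u_h'\to\bar u'\mp\tfrac\mu2\theta u,
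\]
with the limits evaluated at $t$. The last limit follows from~\eqref{eq:integral}; its sign is reversed because the atom of $m_h$ lies at the other end of the interval. When the two integrands in~\eqref{eq:expansion} are differentiated on this interval, the terms containing $\mu$ cancel. Hence the derivatives of $P$ and $S$ at $h=0$ are
\[
  \beta\kappa\int\sigma\,dm\pm\mu\bar p'(t)\qquad\mbox{and}\qquad-\beta\int\sigma\,dm\mp\mu\bar\sigma'(t).
\]
The previous argument now gives $\pm\bar\Psi'(t)\ge0$.
\end{proof}

\begin{lemma}\label{le:existence}
Problem~\eqref{eq:unit} has a minimizer.
\end{lemma}

\begin{proof}
A large atom at $1$ is feasible. For $\eps\in(0,1]$, weak compactness yields a minimizer $m=m_\eps$ of the penalized problem in Lemma~\ref{le:foc}. We bound its mass independently of $\eps$. For $t\in\supp m$ with $t>0$, \eqref{eq:integral} and~\eqref{eq:wronski} give
\[
  t\,m([t,1])\,E[\theta u(1)^2]\le E[1-u(t)]\le p(t)\le\kappa\sigma(t)\le2\kappa t\,E[\theta u(1)^2].
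\]
Thus $|m|\le2\kappa$. By~\eqref{eq:resolvent} with $\tilde m=0$, we have $\theta y\le\theta\int G(\cdot,s)\,m(ds)=1-u$, so $p\le3$. Jensen's inequality gives $\sigma(1)\ge2\theta_-E[u(1)^3]\ge2\theta_-(1-\alpha)^{3/2}$. Since $\kappa\sigma(1)\le p(1)+\eps\le4$, the masses $|m_\eps|$ are bounded. As $P(m_\eps)\le P(\tilde m)+\eps|\tilde m|$ for every feasible $\tilde m$, any weak limit point as $\eps\to0$, restricted to $(0,1]$, solves~\eqref{eq:unit}.
\end{proof}

The last lemma will be applied twice in the proof of the dichotomy.

\begin{lemma}\label{le:reflection}
Let $m\in\cM_1$ be such that $\Sigma=(0,1)\cap\supp m$ is infinite. Let $\phi$ satisfy $d\phi'=k_1\,dt+k_2\,dm$, where $k_1,k_2$ are bounded and $k_1$ is constant on each component of $(0,1)\setminus\Sigma$. Suppose that $\phi=0$ on $\Sigma$ and $\bar\phi'=0$ at every atom of $m$ in $(0,1)$. Then $\phi'(t-)=\phi'(t)=0$ for all $t\in\Sigma$.
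\end{lemma}

\begin{proof}
We have $|\phi'(t-)|=|\phi'(t)|$ on $\Sigma$, by assumption at atoms and by continuity elsewhere. Suppose that the common value at some $t\in\Sigma$ is $\eta>0$. Then $t$ is an isolated zero of $\phi$, hence an isolated point of $\Sigma$. If $\Sigma$ has points to the right of $t$, there is a nearest one, say $s$. On $[t,s]$, the function $\phi$ is a quadratic polynomial vanishing at both ends. Therefore $|\phi'(s-)|=\eta$ and $s-t\ge2\eta/\sup|k_1|$. Repeating this argument to the right and to the left exhausts $\Sigma$ in finitely many steps, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) Let $m$ be any minimizer of~\eqref{eq:unit}, with spectral data $a$ and $(w_n)$ as in Appendix~\ref{se:strings}, and let $T_m=\max\supp m$. By Lemma~\ref{le:spectral}, $a$ is feasible for~\eqref{eq:program}, and the Cauchy--Schwarz inequality gives
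\begin{equation}\label{eq:chain}
  C^2\le\Phi(a)^2\le\Big(\sum_n\frac{a_n\ell_n(a)^2}{w_n}\Big)\Big(\sum_nw_ng(a_n)\Big)\le T_mP(m)\le P(m).
\end{equation}
Conversely, let $\tilde a$ be finite and feasible. Proposition~\ref{pr:krein}(ii) provides a string $\tilde m$ with spectral data $\tilde a$ and $\tilde w_n=\Phi(\tilde a)|\ell_n(\tilde a)|\sqrt{\tilde a_n/g(\tilde a_n)}$. By Lemma~\ref{le:spectral}, it has $T_{\tilde m}=1$, $S(\tilde m)=S(\tilde a)$ and $P(\tilde m)=\Phi(\tilde a)^2$. In view of Lemma~\ref{le:finite}(i), we obtain $P(m)\le C^2$.

Hence equality holds throughout~\eqref{eq:chain}. It follows that $T_m=1$, that $a$ is a minimizer of~\eqref{eq:program}, and that
\[
  w_n=C|\ell_n(a)|\sqrt{a_n/g(a_n)} .
\]
By Proposition~\ref{pr:convex}, the minimizer $a=a^*$ is unique. The spectral data of $m$ are thus determined, and so is $m$ by Proposition~\ref{pr:krein}(i).

For $T>0$, the map which sends $\hat m\in\cM_T$ to the string $A\mapsto T\hat m(TA)$ is a bijection onto $\cM_1$. It replaces $u(t)$ by $u(Tt)$. Thus it preserves $S$, and it multiplies both $P$ and $\int u_\theta\,d\hat m$ by $T$. Consider a scheme within the budget and an equilibrium with completion time $T<\infty$. Proposition~\ref{pr:reduction} shows that $BT\ge C^2$, and that equality requires the pair to be generated by the string in $\cM_T$ that corresponds to $m$. Conversely, for $T=C^2/B$ this string $m^*$ has $P(m^*)=B$, and $S(m^*)=1-\alpha$ by Lemma~\ref{le:foc}. By Proposition~\ref{pr:reduction}(i), it generates a pair with completion time $T$. Formula~\eqref{eq:weylOpt} follows from Lemma~\ref{le:spectral}, and it determines $m^*$ by Proposition~\ref{pr:krein}(i).

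(ii) By Lemma~\ref{le:finite}(iii), $a^*=a^\circ$. Hence $C^2=x_0g(x_0)=\alpha x_0$, and $m^*$ is a single atom. So $R^*$ is constant on $[0,\alpha)$, with integral $B$.

(iii) By Lemma~\ref{le:finite}, $a^*$ is not finite. Rescaling time changes only the constants $\kappa$ and $J$, so we work with the minimizer $m$ of~\eqref{eq:unit}. The set $\Sigma=(0,1)\cap\supp m$ is infinite. With $\kappa$ from Lemma~\ref{le:foc}, put
\[
  \chi=u-2\theta y+2\kappa\theta u(1)^2\psi .
\]
As $dy'=(\theta y-u)\,dm$ and $y(0)=y'(1)=0$, this function solves~\eqref{eq:adjoint}. Moreover, $\Psi=1-E[u\chi]$. Let $W=E[\theta u(u+\chi)]$ and $Z=E[u'\chi']$. The product rule for functions of bounded variation gives
\begin{equation}\label{eq:system}
\begin{aligned}
  d\Psi'&=-2Z\,dt-2W\,dm,\qquad dZ=\bar W'\,dm,\\
  dW'&=2E[\theta u'(u'+\chi')]\,dt+2E[\theta^2u(2u+\chi)]\,dm .
\end{aligned}
\end{equation}
The coefficients of $dt$ are constant on each component of $(0,1)\setminus\Sigma$. The boundary conditions for $u$ and $\chi$ give
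\begin{equation}\label{eq:terminal}
  \Psi'(1)=-2\kappa E[\theta u(1)^2],\qquad Z(1)=0,\qquad W'(1)=2\kappa E[\theta^2u(1)^2]>0 .
\end{equation}

\emph{Step 1: $\Psi=0$ on $[0,1]$.} By Lemmas~\ref{le:foc} and~\ref{le:reflection}, $\Psi$ and both its one-sided derivatives vanish on $\Sigma$. Also $\Psi(0)=0$, and $\Psi(1)=0$ because $T_m=1$. On a component of $(0,1)\setminus\Sigma$, the function $\Psi$ is a polynomial of degree at most two that vanishes at both ends. At least one end lies in $\Sigma$ and is a double zero, so $\Psi$ vanishes on the component. This proves $E[u\chi]=1$. Now~\eqref{eq:system} and~\eqref{eq:terminal} yield
\begin{equation}\label{eq:balance}
  Z\,dt+W\,dm=0\ \mbox{ on }(0,1),\qquad W(1)\,m(\{1\})=\kappa E[\theta u(1)^2]>0 .
\end{equation}

\emph{Step 2: The conservation law.} As $W$ is Lipschitz and $W'=\bar W'$ a.e., we have $d(WZ)=\bar W'(Z\,dt+W\,dm)=0$ on $(0,1)$. So there is a constant $J$ with
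\begin{equation}\label{eq:conserved}
  WZ=-J,\qquad W^2\,dm=J\,dt\qquad\mbox{on }(0,1).
\end{equation}
In particular, $J\ge0$.

\emph{Step 3: $J>0$.} Suppose that $J=0$. Then $W=0$ on $\Sigma$. By~\eqref{eq:balance}, right-continuity and~\eqref{eq:terminal}, we get $Z=0$ on $(0,1]$. Hence $\bar W'=0$ at every atom of $m$, including the atom at $1$. In view of~\eqref{eq:terminal}, this implies $W'(1-)<0$. On the other hand, $W(1)>0$ shows that $t_1=\sup\Sigma<1$. Lemma~\ref{le:reflection}, applied to $W$, gives $W(t_1)=W'(t_1)=0$. On $[t_1,1]$, the function $W$ is therefore a positive multiple of $(t-t_1)^2$. This contradicts $W'(1-)<0$.

\emph{Step 4: Regularity.} Since $Z$ is bounded, \eqref{eq:conserved} keeps $W$ away from zero. As $W(0)=2E[\theta]>0$, we have $W>0$ on $[0,1]$, and~\eqref{eq:density} follows from~\eqref{eq:balance} and~\eqref{eq:conserved}. Regard $(u,u',\chi,\chi')$, with left derivatives at $t=1$, as a curve in the Banach space $C([\theta_-,\theta_+])^4$. On $[0,1]$ it solves the autonomous system
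\[
  u''=\theta JW^{-2}u,\qquad\chi''=\theta JW^{-2}(\chi+2u).
\]
Here $W$ is a continuous quadratic form in $(u,\chi)$, so the vector field is analytic on $\{W>0\}$. Hence the curve is real-analytic, and so are $\rho=1-E[u^2]$ and $Q(t)=m(\{1\})+\int_t^1JW^{-2}\,ds$. We have $Q>0$ and $Q'<0$, while~\eqref{eq:integral} gives $\rho'\ge2m(\{1\})E[\theta u(1)^2]>0$ on $[0,1)$. The function $Q\circ\rho^{-1}$ agrees with $R_m$ on $[0,\alpha)$ and has the asserted properties.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:threshold}]
Let $\mu=b_2/b_1$ and $V=b_3/b_1-\mu^2$ be the mean and variance of $b$ under the probability measure $(b/b_1)\,d\pi$. Then~\eqref{eq:criterion} is equivalent to $V\ge\frac12\mu(1-\mu)$. Put $x_\pm=\theta_\pm x_0$ and $z=\mu/(1-\mu)$. As $b$ lies between the numbers $b_\pm=x_\pm/(1+x_\pm)$, we have $V\le(b_+-\mu)(\mu-b_-)$. With $\Lambda=\theta_+/\theta_-$, this gives
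\[
  \frac V{\mu(1-\mu)}\le\frac{(x_+-z)(z-x_-)}{z(1+x_+)(1+x_-)}\le\frac{(\sqrt{x_+}-\sqrt{x_-})^2}{(1+x_+)(1+x_-)}\le\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^2 .
\]
The last expression is less than $\frac12$ exactly when $\Lambda<\Lambda_0$, which proves~(i). The preceding one tends to zero as $x_0\to0$ or $x_0\to\infty$, which proves~(ii).

For~(iii), let $\beta=1/(1+\sqrt\Lambda)$. Give mass $\beta$ to the type $\Lambda^{1/2}$ and mass $1-\beta$ to the type $\Lambda^{-1/2}$, and take $\alpha=g(1)=3\beta(1-\beta)$. Then $x_0=1$, and under $(b/b_1)\,d\pi$ the variable $b$ is uniform on $\{\beta,1-\beta\}$. Hence $V/(\mu(1-\mu))=(1-2\beta)^2\ge\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:iron}]
The proof of \cite[Theorem~3.1]{NZ} shows, without using the monotonicity of $\gamma$, that the principal's problem is equivalent to minimizing $2\int\gamma/\phi\,d\omega$ over decreasing, piecewise Lipschitz $\phi\ge0$ on $[0,\alpha]$ with $\int\phi\,d\omega\le2B$. The correspondence between $\phi$ and $R$ does not involve $c$.

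The function $\Delta(r)=\int_r^\alpha(\gamma-\tilde\gamma)\,d\omega$ is nonnegative and vanishes at $0$ and $\alpha$. Moreover, $\tilde\gamma$ is continuous, positive and decreasing. It is locally constant on $\{\Delta>0\}$ and equals $\gamma$ at the interior zeros of $\Delta$, so it is Lipschitz. Since $1/\phi$ is increasing, Fubini's theorem and the Cauchy--Schwarz inequality give, whenever the objective is finite,
\[
  \int\frac\gamma\phi\,d\omega=\int\frac{\tilde\gamma}\phi\,d\omega+\int\Delta\,d\Big(\frac1\phi\Big)\ge\frac1{2B}\Big(\int\sqrt{\tilde\gamma}\,d\omega\Big)^2 .
\]
Equality holds exactly when $\phi$ is a.e.\ the multiple of $\sqrt{\tilde\gamma}$ that exhausts the budget. This is the optimizer found in~\cite{NZ} for the coefficient $\tilde c$.
\end{proof}

\section{Krein Strings}\label{se:strings}

The material in this appendix is classical. Let $0\ne m\in\cM_T$ and $T_m=\max\supp m$. The operator $V\phi(t)=\int_{(t,T]}\phi\,dm$ from $L^2(m)$ to $L^2([0,T_m])$ is injective and Hilbert--Schmidt. Hence $K=V^*V$, which has kernel $t\wedge s$, is positive, injective and of trace class.

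Let $a_1\ge a_2\ge\dots$ be the eigenvalues of $K$, padded with zeros if $\supp m$ is finite. The number of positive terms is the dimension of $L^2(m)$. Let $(\phi_n)$ be an orthonormal basis of eigenfunctions, extended to $\R_+$ by $a_n\phi_n(t)=\int(t\wedge s)\phi_n(s)\,m(ds)$. Then $d\phi_n'=-a_n^{-1}\phi_n\,dm$ and $\phi_n(0)=0$, which determines $\phi_n$ up to a factor. So the eigenvalues are simple and $a\in\cA$. We call $a$ and $w_n=(\int\phi_n\,dm)^2$ the \emph{spectral data} of $m$.

\begin{lemma}\label{le:spectral}
We have $w_n>0$, $S(m)=S(a)$, and
\[
  \int u_\theta\,dm=\sum_n\frac{w_n}{1+\theta a_n},\qquad P(m)=\sum_nw_ng(a_n),\qquad\sum_n\frac{a_n\ell_n(a)^2}{w_n}\le T_m .
\]
The last inequality is an equality if $\supp m$ is finite.
\end{lemma}

\begin{proof}
By~\eqref{eq:integral}, $u_\theta=(I+\theta K)^{-1}1$, which gives the first two displayed formulas. Iterating the Volterra equation for $\psi$ yields
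\[
  \psi'(T)=1+\sum_{j\ge1}\theta^j\int_{t_1<\dots<t_j}t_1(t_2-t_1)\cdots(t_j-t_{j-1})\,m(dt_1)\cdots m(dt_j).
\]
The integrand equals $\det(t_i\wedge t_k)_{i,k\le j}$, so this is the Fredholm series of $\det(I+\theta K)$. By~\eqref{eq:wronski} and~\eqref{eq:integral},
\[
  \prod_n\frac1{1+\theta a_n}=u_\theta(T)=1-\sum_n\frac{\theta a_n}{1+\theta a_n}\,\phi_n(T)\int\phi_n\,dm .
\]
In particular, $S(m)=S(a)$. Both sides are meromorphic in $\theta$, and comparing residues at $-1/a_n$ gives $\phi_n(T)\int\phi_n\,dm=\ell_n(a)\ne0$. Thus $w_n>0$ and $\phi_n(T_m)^2=\phi_n(T)^2=\ell_n(a)^2/w_n$.

The functions $\sqrt{a_n}\,\phi_n'=V\phi_n/\sqrt{a_n}$ are orthonormal in $L^2([0,T_m])$. Bessel's inequality for the constant function reads $\sum_na_n\phi_n(T_m)^2\le T_m$. If $m$ consists of $N$ atoms, these $N$ functions span all step functions on the $N$ intervals determined by $0$ and the atoms, so equality holds.
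\end{proof}

The function $1/(\theta\int u_\theta\,dm)=-1/u_\theta'(0)$ is the principal Weyl function of the string on $[0,\infty)$ with mass distribution $m$. Part~(i) below is therefore a special case of Krein's inverse spectral theorem; see \cite[Theorem~11.1]{KK} and~\cite{EK}. Part~(ii) is due to Stieltjes; see \cite[Supplement~II]{GK}.

\begin{proposition}\label{pr:krein}
(i) A nonzero finite measure $m$ on $(0,\infty)$ with bounded support is determined by the function $\theta\mapsto\int u_\theta\,dm$ on $(0,\infty)$.

(ii) Any numbers $a_1>\dots>a_N>0$ and $w_1,\dots,w_N>0$ are the spectral data of a string with $N$ atoms. It has mass $m_j$ at $l_1+\dots+l_j$, where the numbers $l_j,m_j>0$ are defined by
\[
  \Big(\sum_{n=1}^N\frac{\theta w_n}{1+\theta a_n}\Big)^{-1}=l_1+\cfrac1{\theta m_1+\cfrac1{l_2+\dots+\cfrac1{\theta m_N}}}\,.
\]
\end{proposition}

\end{document}
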